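# What Order Does a Distance GNN Need to Predict a Vector?

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-based graph neural network predicts a vector, such as a dipole moment, by giving each node a scalar weight and summing the weighted positions. Li et al. (2023) proved that third-order DisGNNs are universal for such targets and left order two open. We determine the exact threshold. For the lower bound, we construct 16 points in $\mathbb R^3$ whose symmetry allows a dipole, but on which every Vanilla DisGNN outputs zero. This obstruction differs from incompleteness: the same model distinguishes our cloud from every non-congruent one. We also find the exact uniform approximation error of Vanilla DisGNN for every vector target. For the upper bound, we prove that 3-round 2-E/F-DisGNN, 1-round 3-E/F-DisGNN and 2-round 3-DisGNN are universal for vectors. Hence the least sufficient order is two for the E and F versions and three for the plain version.

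## 1 Introduction

Many quantities attached to a molecule or a point cloud are vectors. An invariant network can predict one by computing a representation $h_m$ of each node and returning

$$F(X)=\sum_m \varphi(h_m)\,x_m, \tag{1}$$

where positions are measured from the centroid. For a dipole, the weights $\varphi(h_m)$ play the role of partial charges.

Li et al. (2023) analyzed this readout for their $k$-DisGNNs, which pass messages between $k$-tuples using only distances. They proved universality for vectors with 1-round 4-DisGNN and 2-round 3-E/F-DisGNN. For scalars they obtained universality with the cheaper 3-round 2-E/F-DisGNN and 1-round 3-E/F-DisGNN. Their Appendix B.4 asks whether these cheaper models also suffice for vectors.

This leads to our question: how far can the order be lowered?

One might expect the incompleteness of Vanilla DisGNN, the order-one model, to give a lower bound. It does not. If two confused clouds each have an inversion center or a rotoreflection axis, every vector target is zero on both, and the confusion costs nothing. In fact, we show that Vanilla DisGNN can fail only if there is a cloud that has a preferred direction although all its color classes have the same centroid. No such cloud exists in the plane.

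Our main construction is such a cloud in space. It consists of a regular tetrahedron and three rotated squares in perpendicular planes, and its only nontrivial symmetries are two rotations about one axis. We then answer the open question of Li et al. affirmatively, so that the bounds on the order match.

| Version | Sufficient in Li et al. (2023) | Sufficient here | Insufficient at every depth |
|---|---|---|---|
| $k$-E/F-DisGNN | $k=3$, 2 rounds | **$k=2$**, 3 rounds; $k=3$, 1 round | order one (Vanilla) |
| $k$-DisGNN | $k=4$, 1 round | **$k=3$**, 2 rounds | $k=2$ |

## 2 Related Work

**Incompleteness of distance message passing.** Pozdnyakov and Ceriotti (2022) and Li et al. (2023) constructed non-congruent clouds that Vanilla DisGNN confuses. Li et al. (2025) proved that it identifies every cloud whose color classes do not all share a centroid, and called the remaining clouds $\mathcal D$-symmetric. We use their notion and a version of their theorem that also tracks a marked node. We know of no earlier $\mathcal D$-symmetric cloud in $\mathbb R^3$ whose symmetry allows a nonzero vector. The use of concentric shells comes from Li et al. (2023).

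**Complete models.** Delle Rose et al. (2023) proved completeness in $\mathbb R^3$ for three rounds of 2-FWL and one round of 3-FWL. Our reconstruction arguments adapt their centroid identity, empty wedge and supporting plane. García et al. (2026) also adapt that reconstruction to marked nodes, using stable pair colors. Dym et al. (2026) obtain completeness with vector-valued hidden features, which our lower bound does not cover.

**Equivariant outputs.** Villar et al. (2021) showed that (1) represents all vector targets when the invariant weights are unrestricted. Pozdnyakov and Ceriotti (2022) pointed out that computing these weights is the difficulty, and that a proposed implementation is not universal. Hordan et al. (2024) proved universality for node-wise equivariant outputs with a deeper second-order network and a readout on pair features. Cen et al. (2024) studied outputs that vanish because of a true symmetry. In our example no symmetry forces the output to vanish.

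## 3 Preliminaries

**Clouds and targets.** A cloud is $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$, with repetitions allowed. All our maps are translation invariant, so we assume $\sum_i x_i=0$. With $d_{ij}=|x_i-x_j|$ and $S=\sum_i|x_i|^2$,

$$\sum_j d_{ij}^2=n|x_i|^2+S,\qquad \sum_{i,j}d_{ij}^2=2nS. \tag{2}$$

A *vector target* is a continuous, permutation-invariant map $f$ into $\mathbb R^3$ with $f(QX)=Qf(X)$ for all $Q\in O(3)$. Let $\operatorname{Sym}(X)\le O(3)$ be the group preserving the multiset $X$. We call $X$ *polar* if this group fixes a nonzero vector. Since it fixes $f(X)$, every vector target vanishes on nonpolar clouds.

**Colors.** We write $\{\!\{\cdot\}\!\}$ for multisets. Vanilla DisGNN starts from a constant color and updates

$$c_i^{t+1}=\big(c_i^t,\{\!\{(c_j^t,d_{ij})\}\!\}_j\big).$$

In the higher-order models, the initial color of $v\in[n]^k$ is its distance matrix. Let $v[a\leftarrow w]$ be $v$ with entry $a$ replaced by $w$. Each round appends the following to $c_v^t$:

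$$\begin{aligned}
k\text{-DisGNN}:&\quad \big(\{\!\{c^t_{v[a\leftarrow w]}\}\!\}_w\big)_{a\in[k]},\\
k\text{-F-DisGNN}:&\quad \{\!\{(c^t_{v[a\leftarrow w]})_{a\in[k]}\}\!\}_w,\\
k\text{-E-DisGNN}:&\quad \big(\{\!\{(c^t_{v[a\leftarrow w]},e^t_{v_aw})\}\!\}_w\big)_{a\in[k]}.
\end{aligned}$$

Here $e^t_{ij}=\big(d_{ij},(\{\!\{c^t_u:u_a=i,u_b=j\}\!\})_{a<b}\big)$. After $T$ rounds, node $m$ has color $c_m=\{\!\{c_v^T:v_1=m\}\!\}$.

**Networks.** A network performs these updates with multilayer perceptrons (MLPs) and sum aggregation, then applies (1). Its representation $h_m$ is a function of $c_m$.

Conversely, concatenation and multisymmetric power sums give a continuous representation with $h_m(X)=h_{m'}(Y)$ exactly when $c_m(X)=c_{m'}(Y)$ (Maron et al., 2019). MLPs approximate continuous maps uniformly on compact sets. For upper bounds we may therefore use this representation with any continuous $\varphi$.

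A model is *universal for vectors* if, for every $n$, it approximates every vector target uniformly on every compact set.

**Stable Vanilla colors.** The joint color partition of two $n$-point clouds stabilizes within $2n$ rounds. Suppose $X$ and $Y$ share a stable color. Each node aggregates over its whole cloud, so their color histograms agree. By (2), the norm is the same function of the color in both clouds. Consequently,

$$c_i(X)=c_{i'}(Y)\ \Longrightarrow\ \{\!\{(c_j(X),x_i\cdot x_j)\}\!\}_j=\{\!\{(c_j(Y),y_{i'}\cdot y_j)\}\!\}_j. \tag{3}$$

A cloud is *$\mathcal D$-symmetric* if the points of each stable color class sum to zero.

## 4 The Limit of Vanilla DisGNN on Vectors

### 4.1 The Exact Approximation Error

On a $\mathcal D$-symmetric cloud, every Vanilla DisGNN outputs zero. Our first theorem says that this is its only limitation.

**Theorem 4.1.** Let $f$ be a vector target, $K$ a compact set of $n$-point clouds, and $T\ge 2n$. As $F$ ranges over $T$-round Vanilla DisGNNs,

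$$\inf_F\ \max_{X\in K}|f(X)-F(X)|=\sup\{|f(X)|:X\in K\text{ is }\mathcal D\text{-symmetric}\},$$

where the supremum of the empty set is zero.

**Corollary 4.2.** Vanilla DisGNN approximates every vector target on every compact set of planar clouds.

A lower bound therefore requires a cloud that is both polar and $\mathcal D$-symmetric, and that spans $\mathbb R^3$.

### 4.2 A Polar Counterexample

Let $\rho(x,y,z)=(z,x,y)$. For $r>0$ and $s>t>0$, define

$$\begin{aligned}
A(r)&=r\,\{(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)\},\\
P(s,t)&=\{\pm(s,t,0),\ \pm(-t,s,0)\},\\
B(s,t)&=P(s,t)\cup\rho P(s,t)\cup\rho^2P(s,t).
\end{aligned}$$

The tetrahedron $A(r)$ projects to a square on each coordinate plane. Its vertices therefore all have the same distances to any centered square in such a plane, however that square is rotated. Together, however, the three rotations in $B(s,t)$ single out the direction $(1,1,1)$.

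To detect this direction, we use the polynomial target

$$f_*(X)=\sum_{i,j,l}(x_i\cdot x_j)\,(x_j\cdot x_l)^3\,(x_l\cdot x_i)\;x_i.$$

**Theorem 4.3.** Let $X$ be the multiset union of shells $A(r_1),\dots,A(r_a)$ and $B(s_1,t_1),\dots,B(s_b,t_b)$, where $a,b\ge1$, and any number of copies of the origin.

1. Every Vanilla DisGNN and every 2-DisGNN, of any width and depth, has $F(X)=0$.
2. With $\kappa=2\sum_q s_qt_q(s_q^2-t_q^2)>0$,

$$f_*(X)=-8\kappa^2\Big(\sum_p r_p^3\Big)(1,1,1)\ne0.$$

Thus both models fail to be universal for vectors at every $n\ge16$.

For example, $A(1)\cup B(2,1)$ consists of 16 distinct integer points. The target there is $-1152\,(1,1,1)$, and every prediction is zero. The proof also applies with a distance cutoff, or with node labels that are constant on shells.

The failure does not come from confusing this cloud with another.

**Proposition 4.4.** Let $X=A(r)\cup B(s,t)$ with $3r^2\ne s^2+t^2$. Then $\operatorname{Sym}(X)=\{I,\rho,\rho^2\}$, and every cloud in $\mathbb R^3$ with the same stable Vanilla color histogram is congruent to $X$.

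The colors thus determine the shape. They do not determine which vertex of the tetrahedron lies on its axis.

## 5 Universality of Low-Order DisGNNs for Vectors

Proposition 4.4 shows that identifying a cloud does not suffice for predicting a vector on it. We need information about individual nodes.

**Definition 5.1.** A model *locates* node $m$ of $X$ if, whenever $c_m(X)=c_{m'}(Y)$, some $Q\in O(3)$ maps the multiset $X$ onto $Y$ and $x_m$ to $y_{m'}$.

Li et al. obtain universality by locating every node. We show that it is enough to locate a spanning set of nodes, even if that set changes discontinuously with the cloud.

**Theorem 5.2.**

1. The models 3-round 2-E/F-DisGNN and 2-round 3-DisGNN locate every node with $x_m\ne0$.
2. The models 1-round 3-E/F-DisGNN locate every vertex of the convex hull.
3. All these models are universal for vectors.

**Corollary 5.3.** The least order giving universality for vectors in $\mathbb R^3$ is two for the E and F versions, counting Vanilla DisGNN as order one. It is three for the plain version.

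The corollary combines Theorems 4.3 and 5.2. Appendix A verifies the counterexamples, and Appendix B contains the remaining proofs.

## 6 Conclusions and Limitations

**Conclusions.** The order in the vector universality theorem of Li et al. (2023) can be lowered by exactly one in each version. The lower bound comes from a polar cloud that distance message passing identifies but on which it can only output zero.

**Limitations.** We do not know whether 16 points are necessary, or whether a $\mathcal D$-symmetric cloud in $\mathbb R^3$ can have trivial symmetry group. We claim optimality for the orders, not for the numbers of rounds. The upper bounds use all pairwise distances and give no bound on width.

## Appendix A: Verification of the Counterexamples

### A.1 Proof of Theorem 4.3

Treat the copies of the origin as one further shell. Each shell has constant norm and sums to zero.

**Step 1: all points of a shell have the same multiset of distances to any given shell.** It suffices to compare inner products. Cases involving the origin are trivial.

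A point of $A(r)$ has products $3rr',-rr',-rr',-rr'$ with $A(r')$.

A point $r(\epsilon_1,\epsilon_2,\epsilon_3)$ of $A(r)$ has products $\pm r(\epsilon_1s+\epsilon_2t)$ and $\pm r(\epsilon_2s-\epsilon_1t)$ with $P(s,t)$. For all signs, these are

$$\pm r(s+t),\qquad \pm r(s-t). \tag{4}$$

Since $\rho$ preserves $A(r)$, the same holds for the other two squares. Conversely, any two coordinates of $A(r)$ take all four sign patterns, so every point of $B(s,t)$ has products (4) with $A(r)$.

Finally, let $P'=P(s',t')$. The products between $B(s,t)$ and $B(s',t')$ are as follows.

| Point | with $P'$ | with $\rho P'$ | with $\rho^2P'$ |
|---|---|---|---|
| $(s,t,0)$ | $\pm(ss'+tt'),\ \pm(st'-ts')$ | $\pm ts',\ \pm tt'$ | $\pm ss',\ \pm st'$ |
| $(-t,s,0)$ | $\pm(ss'+tt'),\ \pm(st'-ts')$ | $\pm ss',\ \pm st'$ | $\pm ts',\ \pm tt'$ |

The two rows agree as multisets. Every point of $B(s,t)$ is an image of one of these two points under the group generated by $\rho$ and $-I$, which preserves both shells.

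**Step 2: the output is zero.** By Step 1 and induction, Vanilla colors are constant on shells.

For 2-DisGNN, we claim that $c^t_{ij}$ depends only on $d_{ij}$ and the shells of $i$ and $j$. This holds initially. If it holds in round $t$, Step 1 shows that $\{\!\{c^t_{wj}\}\!\}_w$ depends only on the shell of $j$, and $\{\!\{c^t_{iw}\}\!\}_w$ only on the shell of $i$. This proves the claim, and shows that node colors are constant on shells.

In both models the weights in (1) are constant on shells, so $F(X)=0$.

**Step 3: the target is nonzero.** Let $M_{abcd}=\sum_i x_{ia}x_{ib}x_{ic}x_{id}$ be the fourth moments of the coordinates. Then

$$f_*(X)=\sum_i(x_i^{\top}Nx_i)\,x_i,\qquad N=\sum_{j,l}(x_j\cdot x_l)^3x_jx_l^{\top},\qquad N_{ab}=\sum_{c,d,e}M_{acde}M_{bcde}.$$

A tetrahedron contributes zero to every fourth moment in which some index occurs an odd number of times. A square contributes zero to every moment involving all three indices. Thus all fourth moments involving all three indices vanish.

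Summing over the squares and applying $\rho$ gives

$$M_{1112}=M_{2223}=M_{1333}=\kappa,\qquad M_{1222}=M_{2333}=M_{1113}=-\kappa,$$

and $M_{1111}=M_{2222}$. Therefore

$$\begin{aligned}
N_{12}&=M_{1111}M_{1112}+3M_{1112}M_{1122}+3M_{1122}M_{1222}+M_{1222}M_{2222}+M_{1333}M_{2333}\\
&=-\kappa^2.
\end{aligned}$$

The matrix $N$ is symmetric and commutes with $\rho$, so all its off-diagonal entries equal $-\kappa^2$.

The map $x\mapsto(x^{\top}Nx)x$ is odd, so it sums to zero on each $B$-shell. On $A(r)$ we have $\epsilon_1\epsilon_2\epsilon_3=1$, and its sum is $8r^3(N_{23},N_{13},N_{12})$. This gives the stated formula. ∎

### A.2 Proof of Proposition 4.4

Write $A=A(r)$ and $B=B(s,t)$. The group $G=\operatorname{Sym}(A)$ consists of the 24 signed permutation matrices with an even number of minus signs. It induces every permutation of $A$.

A symmetry of $X$ preserves norms, so it lies in $G$. It fixes $f_*(X)$, so it is a permutation matrix. The rotation $\rho$ preserves $X$. Exchanging the first two coordinates does not, since $(t,s,0)\notin B$. Hence $\operatorname{Sym}(X)=\langle\rho\rangle$.

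Now let $Y$ have the same stable colors. By (3), it splits into sets $A'$ and $B'$ with the inner products of Step 1. In particular $A'$ is a regular tetrahedron, and we may assume $A'=A$.

The products of any $b\in B'$ with $A$ are a permutation of (4). Since $A$ spans $\mathbb R^3$, we get $b\in G(s,t,0)$. This orbit consists of six squares, two in each coordinate plane. Products between different squares lie in

$$\{\pm s^2,\ \pm t^2,\ \pm st,\ \pm2st,\ \pm(s^2-t^2)\}$$

and are nonzero. By the table with $(s',t')=(s,t)$, the points of $B'$ are distinct, and each has its antipode and two orthogonal points in $B'$. So $B'$ is a union of three of the six squares.

Suppose two of these squares are coplanar, and take adjacent vertices of one of them. A quarter-turn shows that these vertices have the same products with the two coplanar squares. Their products with the third square are $\{\pm s^2,\pm st\}$ and $\{\pm t^2,\pm st\}$, in some order. These differ, which contradicts the table.

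Thus $B'$ has one square in each plane. The group $G$ permutes the eight such choices, and the stabilizer of $B$ has order three. The orbit of $B$ therefore contains all eight, so $Y$ is congruent to $X$. ∎

## Appendix B: Proofs

### B.1 From Located Nodes to Approximation

**Lemma B.1.** Fix a model and its depth. Let $R$ be the set of clouds whose located nodes span the same linear space as all their nodes. For every vector target $f$ and compact set $K$,

$$\inf_F\max_K|f-F|\le\sup_{K\setminus R}|f|.$$

*Proof.* Use the continuous representation $h(X,m)=h_m(X)$ of Section 3, whose fibers are the node colors.

**Step 1: exact measurable weights.** For $X\in R$, let $C(X)=\sum_{m\text{ located}}x_mx_m^{\top}$, with pseudoinverse $C(X)^+$. Set

$$w(X,m)=x_m^{\top}C(X)^+f(X)$$

if $X\in R$ and $m$ is located, and set $w(X,m)=0$ otherwise.

The reflection through $\operatorname{span}X$ fixes $X$, so $f(X)\in\operatorname{span}X$. For $X\in R$ this span is the range of $C(X)$, and hence

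$$\sum_m w(X,m)x_m=f(X).$$

Let $R_L=\{X\in R:\max_m|w(X,m)|\le L\}$ and $w_L=w\,\mathbf 1_{R_L}$. The function $w_L$ is constant on fibers of $h$. Indeed, either no node in a fiber is located, or all marked clouds in it are congruent.

It is also Borel. The pairs of marked clouds that have equal $h$ and are not congruent form a difference of closed sets, hence a $\sigma$-compact set. Its projection is the set of unlocated nodes. All remaining operations, including rank and pseudoinverse, are Borel.

**Step 2: duality.** The maps (1), with $\varphi$ continuous, form a linear subspace of the continuous maps $K\to\mathbb R^3$. By the Hahn–Banach and Riesz theorems, the distance from $f$ to this subspace equals $\int f\cdot d\mu$ for some $\mathbb R^3$-valued measure $\mu$ that annihilates the subspace and has total variation at most one.

Define a signed measure on $K\times[n]$ by $\nu(E\times\{m\})=\int_E x_m\cdot d\mu$. Then $\int\varphi\circ h\,d\nu=0$ for all continuous $\varphi$, so the pushforward $h_*\nu$ is zero.

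A continuous surjection between compact metric spaces has a Borel right inverse (Federer and Morse, 1943). Apply this to $h$ on $K\times[n]$. It shows that $w_L$ is a bounded Borel function of $h$, and so

$$0=\int w_L\,d\nu=\int_{K\cap R_L}f\cdot d\mu.$$

As $L\to\infty$, dominated convergence gives $\int_{K\cap R}f\cdot d\mu=0$. The distance therefore equals $\int_{K\setminus R}f\cdot d\mu\le\sup_{K\setminus R}|f|$. ∎

### B.2 Reconstruction Around an Axis

Fix a unit vector $e$, and let $u_j$ be the component of $x_j$ orthogonal to it. The *profile* of node $j$ is

$$V_j(X)=\big(|x_j|,\ e\cdot x_j,\ \{\!\{(|x_i|,e\cdot x_i,x_j\cdot x_i)\}\!\}_i\big).$$

The next lemma is a marked form of the empty-wedge argument of Delle Rose et al. (2023).

**Lemma B.2.** If $u_j\ne0$, there is a node $l$ of $X$ with the following property. Whenever nodes $j',l'$ of a cloud $Y$ satisfy

$$V_j(X)=V_{j'}(Y),\qquad V_l(X)=V_{l'}(Y),\qquad x_j\cdot x_l=y_{j'}\cdot y_{l'},$$

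some orthogonal map fixing $e$ sends $X$ onto $Y$ and $x_j$ to $y_{j'}$.

*Proof.* If every $u_i$ is a multiple of $u_j$, take $l=j$. Otherwise, among the $u_l$ that are not, choose one making the least angle with $u_j$.

The triples $(e,x_j,x_l)$ and $(e,y_{j'},y_{l'})$ have equal Gram matrices, so we may assume they coincide. Let $\sigma_j$ and $\sigma_l$ be the reflections in $\operatorname{span}(e,x_j)$ and $\operatorname{span}(e,x_l)$. Each entry of a profile determines a point up to the corresponding reflection. Thus $\eta=\sum_i\delta_{x_i}-\sum_i\delta_{y_i}$ satisfies

$$\sigma_j\eta=\sigma_l\eta=-\eta.$$

If $l=j$, then $X$ lies in the mirror and $V_j$ determines its points, so $Y=X$.

Otherwise consider the open wedge

$$W=\{\alpha e+\beta u_j+\gamma u_l:\alpha\in\mathbb R,\ \beta,\gamma>0\}.$$

It misses $X$ by the choice of $l$. It also misses $Y$, because $Y\subseteq X\cup\sigma_jX$ and $\sigma_j$ preserves angles with $u_j$ in $e^\perp$.

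The support of $\eta$ is finite, invariant under both reflections, and disjoint from both mirrors. If it is nonempty, choose a point $q$ in it nearest to $u_j+u_l$. Neither mirror separates $q$ from $u_j+u_l$, since reflecting $q$ would then give a nearer point. Hence $q\in W$, a contradiction. So $\eta=0$. ∎

### B.3 Proof of Theorem 4.1 and Corollary 4.2

We use stable Vanilla colors.

**Claim.** Suppose $c_m(X)=c_{m'}(Y)$, and suppose a unit vector $e$ satisfies $e\cdot x_i=e\cdot y_{i'}$ whenever $c_i(X)=c_{i'}(Y)$. Then some orthogonal map sends $X$ onto $Y$ and $x_m$ to $y_{m'}$.

Colors determine norms and heights along $e$. They therefore determine the positions of points on the axis and, by (3), all profiles. If $X$ lies on the axis, the claim follows.

Otherwise, take $(j,j')=(m,m')$ if $m$ is off the axis, and any equally colored off-axis pair if it is not. Choose $l$ by Lemma B.2. By (3), there is $l'$ with the color of $l$ and with $x_j\cdot x_l=y_{j'}\cdot y_{l'}$. The lemma now gives the required map. This proves the claim.

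*Proof of Theorem 4.1.* The inequality $\ge$ holds because $F$ vanishes on $\mathcal D$-symmetric clouds. For $\le$, Lemma B.1 shows that it suffices to locate all nodes of every other cloud.

Suppose a color class of $X$ has sum $p\ne0$, and let $c_m(X)=c_{m'}(Y)$. Let $p'$ be the sum of the corresponding class of $Y$. By (3), equally colored nodes satisfy $x_i\cdot p=y_{i'}\cdot p'$. Summing over the chosen class gives $|p|^2=|p'|^2$. Rotate $Y$ so that $p'=p$, and apply the claim with $e=p/|p|$. ∎

*Proof of Corollary 4.2.* Let $X$ be planar and $\mathcal D$-symmetric. Apply the claim with $Y=X$ and $e$ normal to the plane. Equally colored nodes are then related by a symmetry, so $f(X)\cdot x_i$ is constant on each class. Each class sums to zero, so these constants vanish. Since $f(X)\in\operatorname{span}X$, we obtain $f(X)=0$. Theorem 4.1 finishes the proof. ∎

### B.4 Proof of Theorem 5.2

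As Li et al. (2023) observed, the E versions determine the F colors that we need. For $k=2$, the message $(c^t_{wj},e^t_{iw})$ contains $(c^t_{wj},c^t_{iw})$. For $k=3$, a first-round message contains the distances from $w$ to all three entries of the tuple. It therefore suffices to treat the F and plain versions.

**Part 1.** Write $c^t_{ij}$ for the 2-F colors. The color $c^1_{ij}$ determines $\sum_w d_{iw}^2$ and $\sum_w d_{jw}^2$. The color $c^2_{ij}$ contains these sums for all nodes, so it determines $S$ by (2). It therefore determines

$$|x_i|,\quad |x_j|,\quad x_i\cdot x_j,\quad \{\!\{(|x_w|,x_i\cdot x_w,x_j\cdot x_w)\}\!\}_w. \tag{5}$$

Suppose $x_m\ne0$ and the node colors of $(X,m)$ and $(Y,m')$ agree. In either model, for all $j,l$ there are $j',l'$ with

$$(c^2_{mj},c^2_{ml},c^2_{lj})(X)=(c^2_{m'j'},c^2_{m'l'},c^2_{l'j'})(Y). \tag{6}$$

For 3-round 2-F-DisGNN, first match $c^3_{mj}$ and then match its entry indexed by $l$.

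For 2-round 3-DisGNN, match the triple $(m,j,l)$. Its round-$t$ color determines the round-$t$ 2-F color of every ordered pair of its entries. This follows by induction: the multiset obtained by replacing a position outside the pair supplies that pair's 2-F update.

By (5) and (6), $|x_m|=|y_{m'}|$. Rotate $Y$ so that $x_m=y_{m'}$, and put $e=x_m/|x_m|$. Then $c^2_{mj}$ determines $V_j$. If $X$ lies on the axis, any profile gives $Y=X$. Otherwise choose $j$ off the axis and $l$ as in Lemma B.2. Equations (5) and (6) give the hypotheses of that lemma. The resulting map fixes $e$, and hence $x_m$, so $m$ is located.

**Part 2.** Let $x_m$ be a vertex of the convex hull, and suppose $c_m(X)=c_{m'}(Y)$ after one round of 3-F-DisGNN. The node color contains the multiset of all distances, so $\sum_{i,j}d_{ij}^2$ is the same for both clouds.

If $X$ has affine dimension three, choose $j,l$ so that $x_m,x_j,x_l$ span a facet plane $H$. Otherwise choose them, with repetitions allowed, to span the affine hull $H$ of $X$.

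Match the color of $(m,j,l)$ to a triple $(m',j',l')$ of $Y$, and move $Y$ by an isometry so that the triples coincide. After renumbering $Y$, the points $x_i$ and $y_i$ have the same distances to this triple. They therefore have the same projection onto $H$ and the same distance from $H$.

If $X\subseteq H$, this gives $Y=X$. Otherwise each $y_i$ is $x_i$ or its mirror image in $H$. Since $X$ lies on one side of $H$,

$$|y_i-y_p|\ge|x_i-x_p|\qquad\text{for all }i,p,$$

with strict inequality when $y_i$ and $y_p$ lie strictly on opposite sides. The sums of squared distances agree, so $Y$ also lies on one side. It is thus $X$ or its mirror image. The resulting isometry between the original centered clouds is orthogonal and matches the marked nodes. Hence $m$ is located.

**Part 3.** The nonzero points of a cloud span its linear span, and so do the vertices of its convex hull. Every cloud therefore belongs to the set $R$ of Lemma B.1, and the approximation error is zero. ∎
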